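\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Unif}{\mathsf{Unif}}
\newcommand{\pt}{\mathsf{e}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning Approximate Equilibria of Choice-Driven Markets\\ from One Round of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

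\begin{document}
\maketitle

\begin{abstract}
A decision-dependent game can be approached in two stages: collect responses to random decisions once, then solve a game fitted to those responses. This paper analyzes that approach without a parametric model, in markets where each user picks at most one of $n$ providers according to a personal ranking of the offers. The distribution of rankings is unknown and arbitrary. For price competition, where users prefer lower prices and profit is price times demand, independent price experiments and penalized least squares yield mixed strategies whose deviation gains sum to at most $\eps$, using $(n/\eps)^{O(\eps^{-1/2}\log(1/\eps))}$ samples. For small $\eps$ and $n\ge\eps^{-2}$, this exponent is optimal up to a constant factor among all one-round procedures. By contrast, approximating the profits uniformly from one round requires $2^{\Omega(\sqrt n)}$ samples. The main tool is an inequality, proved by analytic continuation, that transfers prediction error from the experiment to every slightly randomized strategy profile. All bounds concern samples, not running time.
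\end{abstract}

\section{INTRODUCTION}

In many stochastic games, the data in a player's objective come from people who react to the decisions of all players. Demand at an electric vehicle (EV) charging station depends on the prices posted at competing stations, and the same holds for ride-hailing platforms and retailers. This feedback is described by distributional maps $x\mapsto D_i(x)$ \cite{perdomo,narang}. We consider $n$ players with expected profits, or negative costs,
\begin{equation}
U_i(x):=\underset{z_i\sim D_i(x)}{\E}\,u_i(x_i,z_i),\qquad x_i\in\cX_i .
\end{equation}
The goal is to find independent mixed strategies $\sigma=(\sigma_1,\dots,\sigma_n)$ such that
\begin{equation}\label{eq:gap}
\Gap(\sigma):=\sum_{i=1}^n\Big[\sup_{y\in\cX_i}U_i(y,\sigma_{-i})-U_i(\sigma)\Big]\le\eps .
\end{equation}

The maps $D_i$ are unknown, and each round of feedback takes time. Wood, Zamzam and Dall'Anese \cite{wood} proposed using a single round. The players deploy independent random decisions, each fits a model to its own observations, and the fitted game is solved with no further feedback. Their bound on the cost at the resulting equilibrium has three terms: a statistical error, the misspecification of a parametric model, and a multiple of the diameter of the decision set. Only the first decreases with the sample size. They also note that, in their motivating application, the preferences of drivers are hard to model.

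This leaves a basic question. \emph{Can one round of feedback produce an approximate equilibrium of the true game when no parametric model is available, and how many samples does it take?} The obstacle is coverage. Even with two prices per provider there are $2^n$ price vectors, and an experiment of polynomial size that is fixed in advance will typically come nowhere near the equilibrium.

We answer the question for markets in which each user picks at most one provider according to a ranking of the offers. A driver's ranking may reflect location, budget, brand or anything else, and the distribution of rankings is unrestricted. For price competition, with $\eps$ small and $n\ge\eps^{-2}$, the number of samples that is necessary and sufficient is
\begin{equation}\label{eq:headline}
n^{\Theta\left(\eps^{-1/2}\log(1/\eps)\right)} .
\end{equation}
At every fixed accuracy this is polynomial in the number of providers. It is attained by the scheme of \cite{wood} with a suitable design, hypothesis class and strategy set. In the design, each provider posts its highest price and holds a random sale with probability of order $\sqrt\eps$.

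\subsection{RELATED WORK}

\emph{Decision-Dependent Data.} Estimating the map before optimizing was developed for location-scale families in \cite{miller}, for misspecified parametric models in \cite{lin}, and for games in \cite{wood}. Inference for such plug-in equilibria is studied in \cite{zhang}. Recent work on competitive pricing treats single-index and generalized linear demand \cite{bracale1,bracale2}, or repeated local experiments \cite{light}. We assume no functional form for demand, and neither convexity nor monotonicity of the game. In exchange, we restrict responses to individual choices and allow mixed strategies.

\emph{Games.} In general $n$-player games, finding an approximate equilibrium takes exponentially many payoff queries, even adaptively \cite{babichenko,rubinstein}. Offline guarantees typically assume that the data cover the unilateral deviations from an equilibrium \cite{cui}. Our data have no such coverage. Forcing strategies to tremble is an idea of Selten \cite{selten}, and a related smoothing is used in \cite{smooth} to reduce the complexity of equilibrium computation.

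\emph{Choice Models.} Distributions over rankings are the standard nonparametric form of the random utility model \cite{block,farias}. The closest learning result that we know is due to Chierichetti et al.\ \cite{chierichetti}. They show that choices from subsets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict choices from all subsets within a small constant error. Their goal is uniform prediction, and they do not consider equilibria. Our lower bounds use the Chebyshev constructions of approximate inclusion--exclusion \cite{linial}, together with a hidden random partition as in \cite{balkanski}.

\emph{Extrapolation.} Transfer inequalities without bounded density ratios are known for low-degree polynomials \cite{kalavasis}. Demand in our setting can have degree $n$. We borrow the use of the three-circles theorem from population recovery \cite{moitra,polyanskiy}, and the use of complex weights from \cite{barvinok}. What is specific to this paper is the path of complex product distributions, the design at which it starts, and the bound that sums over providers.

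\subsection{CONTRIBUTIONS}
The results concern the choice-driven markets of Section~\ref{sec:prelim}, with nonnegative Lipschitz profits as in Assumption~\ref{as:profit}.
\begin{itemize}
\item[(i)] We prove a transfer inequality from one fixed product design to all trembling strategy profiles. Its H\"older exponent decays only like $1/\log n$ (Theorem~\ref{thm:transfer}).
\item[(ii)] We show that one round of $(n/\eps)^{O(\eps^{-1/2}\log(1/\eps))}$ samples achieves \eqref{eq:gap} in price markets. For $K$ unordered actions, the exponent is $O((K/\eps)\log(K/\eps))$. Each provider fits its model from public decisions and its own sales (Theorem~\ref{thm:main}).
\item[(iii)] For price markets with small $\eps$ and $n\ge\eps^{-2}$, we prove a lower bound with the same exponent up to a constant factor. For quasi-linear users it holds without the factor $\log(1/\eps)$ (Theorem~\ref{thm:lower}).
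\item[(iv)] We show that uniform approximation of the profits, and maximization of their sum, each need $2^{\Omega(\sqrt n)}$ samples in one round (Proposition~\ref{prop:uniform}).
\item[(v)] When profits are linear in demand and sales data are pooled, we show that repeated feedback reduces the sample size to $O(n\log n)$ at fixed $\eps$ and $K$ (Theorem~\ref{thm:adaptive}).
\end{itemize}

\subsection{ORGANIZATION}
Section~\ref{sec:prelim} defines the markets. Section~\ref{sec:learn} gives the algorithm and bounds the error of the learned maps. Section~\ref{sec:solve} derives the equilibrium guarantees, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, logarithms are natural, and $c,C>0$ denote absolute constants. The point mass at $a$ is $\pt_a$, and $W_1$ is the Wasserstein-1 distance. For a distribution $P$ we write $\|\varphi\|_P=(\E_P\varphi^2)^{1/2}$. A mixed strategy in the argument of a function denotes an expectation.

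We use Hadamard's three-circles theorem in the following form. Let $g$ be holomorphic near the closed unit disc, let $G(s)=\max_{|\zeta|\le s}|g(\zeta)|$, and let $0<r_0\le r<1$. Then
\begin{equation}\label{eq:circles}
G(r)\le G(r_0)^{\vartheta}\,G(1)^{1-\vartheta}\qquad\text{for }0<\vartheta\le\frac{\log(1/r)}{\log(1/r_0)} .
\end{equation}
The classical statement is for the largest $\vartheta$. Smaller values follow because $G(r_0)\le G(1)$.

\subsection{Choice-Driven Markets}

An \emph{offer} is a pair $(i,a)$ with $a\in\cX_i$. A \emph{type} $\theta$ is a strict total order on the offers and an outside option $0$. Given a decision vector $x$, a user of type $\theta$ selects her favorite among $(1,x_1),\dots,(n,x_n)$ and $0$. We set $\chi_i^\theta(x)=1$ if she selects provider $i$, and $\chi_i^\theta(x)=0$ otherwise.

\begin{definition}[Markets]
In a \emph{price market}, $\cX_i=[0,1]$ and every type prefers $(i,a)$ to $(i,a')$ when $a<a'$. In a \emph{menu market}, $\cX_i=[K]$ with $K\ge2$, and types are unrestricted. \hfill$\Box$
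\end{definition}

Price markets include logit, probit and mixed logit demand whenever utility decreases in price. Menu markets describe competition in locations, product designs or deployed predictors.

A \emph{population} $\mu$ is any distribution over types for which comparisons are jointly measurable in the type and the offers. The market share of provider $i$ is
\[
q_i^\mu(x)=\E_{\theta\sim\mu}\,\chi_i^\theta(x),\qquad\text{so that}\qquad\textstyle\sum_i q_i^\mu(x)\le1 .
\]
When $x$ is deployed, $N\ge1$ fresh users are drawn independently from the unknown population $\mu$. Provider $i$ observes $x$ and the fraction $z_i$ of users who select it. Thus $D_i(x)=D_i^\mu(x)$ is the law of $\mathrm{Binomial}(N,q_i^\mu(x))/N$. The monotone coupling of binomials gives
\begin{equation}\label{eq:w1}
W_1\big(D_i^\mu(x),D_i^\nu(x)\big)=|q_i^\mu(x)-q_i^\nu(x)| .
\end{equation}

\subsection{Games}

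Each provider knows its own profit function.

\begin{assumption}[Profits]\label{as:profit}
For all $i$ and $a$, the function $z\mapsto u_i(a,z)$ is nondecreasing and $1$-Lipschitz, with $u_i(a,0)=0$. In a price market, also $u_i(a',z)-u_i(a,z)\le(a'-a)z$ whenever $a\le a'$. \hfill$\Box$
\end{assumption}

The basic example is $u_i(a,z)=az$. For EV charging, $a$ is the markup, with $0$ the wholesale price and $1$ the retail price. A station with capacity $\bar z_i$ has $u_i(a,z)=a\min\{z,\bar z_i\}$.

Under Assumption~\ref{as:profit}, $U_i\ge0$ and $\sum_iU_i\le1$. The average provider therefore earns at most $1/n$. This is why \eqref{eq:gap} bounds the sum of the deviation gains and not just the largest one.

\section{Learning Choice-Driven Games}\label{sec:learn}

Fix $\eps\in(0,1/2]$ and $\delta\in(0,1)$, and put $\gamma=\eps/20$. The algorithm uses a set $\cA$ of $K$ actions, a trembling distribution $\tau$ and a design $\rho$. The analysis also uses a number $T$. With $\Unif$ the uniform distribution on $\cA$, these are as follows.
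\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & price market & menu market\\\hline
$\cA$ & $\{0,\frac1{K-1},\dots,1\}$ with $K=1+\lceil2/\gamma^2\rceil$ & $[K]$\\
$\tau$ & $\frac12\pt_0+\frac12\Unif$ & $\Unif$\\
$\rho$ & $(1-2\sqrt\gamma)\,\pt_1+2\sqrt\gamma\,\tau$ & $\Unif$\\
$T$ & $16/\sqrt\gamma$ & $3K/\gamma$
\end{tabular}
\end{center}
The \emph{trembling strategies} are
\[
\Sigma=\{(1-\gamma)\sigma'+\gamma\tau:\ \sigma'\text{ a distribution on }\cA\}.
\]
Put $\kappa=\gamma/(4K^2)$. Every action has probability at least $\kappa$ under $\rho$ and under each member of $\Sigma$.

Let $\Theta$ be the finite set of types restricted to actions in $\cA$, so that $|\Theta|\le(nK+1)!$. For $\theta\in\Theta$, order the providers by their best offers, and let $k_i(\theta)$ be the number of providers ahead of $i$. For a distribution $\nu$ on $\Theta$, define the \emph{reach} of provider $i$ as
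\begin{equation}\label{eq:reach}
B_i(\nu)=\E_{\theta\sim\nu}(1-\kappa)^{k_i(\theta)} .
\end{equation}
The numbers $k_1(\theta),\dots,k_n(\theta)$ are a permutation of $0,\dots,n-1$. Hence $\sum_iB_i(\nu)\le1/\kappa$, whatever the value of $n$.

\begin{algorithm}[t]
\caption{One-round Equilibrium Learning}\label{alg:main}
\KwIn{$m,\eps,\delta$}
\For{$t\in[m]$}{
Each provider $i$ draws $x_i^{(t)}\sim\rho$ independently\;
Deploy $x^{(t)}$, and let provider $i$ observe $x^{(t)}$ and $z_i^{(t)}\sim D_i(x^{(t)})$\;
}
\For{$i\in[n]$}{Fit $\hat\mu_i$ by \eqref{eq:erm}\;}
Return a trembling equilibrium $\hat\sigma$ of the learned game\;
\end{algorithm}

Algorithm~\ref{alg:main} has the three phases of \cite{wood}.

\emph{Sampling.} Decisions are independent across providers and across deployments. None of them depends on an observed response.

\emph{Learning.} The hypothesis class consists of all distributions $\nu$ on $\Theta$. It contains the restriction of $\mu$, which we also denote by $\mu$, so there is no misspecification. With $\Delta=\sqrt{2\log(2n|\Theta|^2/\delta)/m}$, provider $i$ solves the convex program
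\begin{equation}\label{eq:erm}
\hat\mu_i\in\argmin_{\nu}\ \frac1m\sum_{t=1}^m\big(z_i^{(t)}-q_i^\nu(x^{(t)})\big)^2+2n\Delta\,B_i(\nu).
\end{equation}
Different providers may fit different populations. The penalty prevents them from all overstating their reach.

\emph{Optimization.} Let $\hat D_i=D_i^{\hat\mu_i}$ and $\hat U_i(x)=\E_{z_i\sim\hat D_i(x)}u_i(x_i,z_i)$. A \emph{trembling equilibrium} is a profile $\hat\sigma\in\Sigma^n$ in which each $\hat\sigma_i$ maximizes $\hat U_i(\cdot,\hat\sigma_{-i})$ over $\Sigma$. One exists by Nash's theorem, applied to the finite game in which action $a$ stands for $(1-\gamma)\pt_a+\gamma\tau$. This phase involves no users.

\subsection{Estimation under the Design}

The first step is a standard bound on the error under the distribution that was sampled.

\begin{lemma}[Design Error]\label{lem:erm}
With probability at least $1-\delta$, for all $i\in[n]$ and $y\in\cA$,
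\[
\big\|q_i^{\hat\mu_i}(y,\cdot)-q_i^\mu(y,\cdot)\big\|_{\rho^{n-1}}^2\le\frac{4n\Delta}{\kappa}
\qquad\text{and}\qquad
B_i(\hat\mu_i)\le B_i(\mu)+\frac1n .
\]
\hfill$\Box$
\end{lemma}

The proof is in Appendix~\ref{ap:erm}. The density of a profile in $\Sigma^n$ with respect to $\rho^n$ can be exponential in $n$, so a change of measure does not usefully extend this bound to the equilibrium.

\subsection{Bounding the Extrapolation Error}

Call $A\subseteq\cA$ \emph{admissible} if it is an upper set (in a price market) or any subset (in a menu market). Admissible sets are closed under intersection. For any type, the actions of provider $j$ that lose to a given offer $(i,y)$ form an admissible set. The next lemma joins the design to any trembling strategy through complex weights under which these sets keep mass of modulus less than one.

\begin{lemma}[Complex Paths]\label{lem:path}
Let $r=1-1/T$. For every $\sigma_j\in\Sigma$ there are functions $\zeta\mapsto p_\zeta(a)$, $a\in\cA$, holomorphic near the closed unit disc, such that:
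\begin{itemize}
\item[(a)] $\sum_ap_\zeta(a)=1$, $p_0=\rho$ and $p_r=\sigma_j$;
\item[(b)] $\big|\sum_{a\in A}p_\zeta(a)\big|\le1-2\kappa$ for all $|\zeta|\le1$ and all admissible $A\ne\cA$. \hfill$\Box$
\end{itemize}
\end{lemma}

The proof, in Appendix~\ref{ap:path}, explains the design. Under a trembling strategy, the probability that a provider undercuts a given price lies between about $\gamma$ and $1$. The parameter $T$ is the largest ratio between such a probability and its value under the design, in either direction and up to constants. This ratio is smallest when the design sits at the geometric mean $\sqrt\gamma$.

\begin{theorem}[Transfer Inequality]\label{thm:transfer}
Let $\mu$ and $\nu$ be distributions on $\Theta$, let $i\in[n]$ and $y\in\cA$, and put $\varphi=q_i^\nu(y,\cdot)-q_i^\mu(y,\cdot)$. Then, for every $\sigma\in\Sigma^n$,
\[
\|\varphi\|_{\sigma_{-i}}\le\big(2\|\varphi\|_{\rho^{n-1}}\big)^{\vartheta}\big(B_i(\mu)+B_i(\nu)\big)^{1-\vartheta},
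\qquad\vartheta=\frac1{T\log(3n/\kappa)} .
\]
\hfill$\Box$
\end{theorem}

The proof is in Appendix~\ref{ap:transfer}. Because the reaches have a bounded sum, the errors of all providers can be added without losing another factor $\log n$ in the exponent.

\begin{theorem}[Approximation of the Maps]\label{thm:approx}
Suppose that
\begin{equation}\label{eq:m}
m\ge\frac{512\,n^6}{\kappa^2}\,\log\frac{2n|\Theta|^2}{\delta}\,\Big(\frac{3n}{\kappa}\Big)^{4T\log(3/(\gamma\kappa))}.
\end{equation}
Then, with probability at least $1-\delta$, simultaneously for all $\sigma\in\Sigma^n$,
\[
\sum_{i=1}^n\max_{y\in\cA}\ \E_{x_{-i}\sim\sigma_{-i}}W_1\big(\hat D_i(y,x_{-i}),D_i(y,x_{-i})\big)\le\gamma .
\]
\hfill$\Box$
\end{theorem}

The proof is in Appendix~\ref{ap:approx}. The theorem does not use Assumption~\ref{as:profit}. One experiment therefore serves every cost that is Lipschitz in demand.

\section{Solving the Learned Game}\label{sec:solve}

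The next lemma accounts for the model error, the trembles and the price grid.

\begin{lemma}[From the Model to the Market]\label{lem:eq}
Let Assumption~\ref{as:profit} hold, and let $\sigma$ be a trembling equilibrium for some nonnegative payoffs $\hat U_i$ on $\cA^n$. If
\[
\sum_{i=1}^n\max_{y\in\cA}\big|\hat U_i(y,\sigma_{-i})-U_i(y,\sigma_{-i})\big|\le4\gamma,
\]
then $\Gap(\sigma)\le\eps$. \hfill$\Box$
\end{lemma}

Together with Theorem~\ref{thm:approx}, it gives the main upper bound. Both the lemma and the following theorem are proved in Appendix~\ref{ap:main}.

\begin{theorem}[One-round Equilibrium]\label{thm:main}
Let Assumption~\ref{as:profit} hold, and let $\eps\in(0,1/2]$ and $\delta\in(0,1)$. Suppose that
\[
m\ge\begin{cases}
(n/\eps)^{C\eps^{-1/2}\log(1/\eps)}\,\log(2/\delta)&\text{in a price market},\\[2pt]
(nK/\eps)^{C(K/\eps)\log(K/\eps)}\,\log(2/\delta)&\text{in a menu market}.
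\end{cases}
\]
Then for every population and every $N\ge1$, with probability at least $1-\delta$, every trembling equilibrium $\hat\sigma$ of the learned game satisfies $\Gap(\hat\sigma)\le\eps$. \hfill$\Box$
\end{theorem}

The gap is measured in the true game, and in a price market it allows deviations to every price in $[0,1]$. Mixed strategies are natural at this generality, since even simple populations have no pure equilibrium \cite{varian}.

\subsection{Updating the Model from Repeated Feedback}

The conclusion of \cite{wood} suggests improving the estimated map while the algorithm runs. For comparison with one round, we quantify the benefit. A round now consists of a batch of deployments that may depend on earlier batches.

\begin{theorem}[Repeated Feedback]\label{thm:adaptive}
Let $N=1$, let $u_i(a,z)=b_i(a)z$ satisfy Assumption~\ref{as:profit}, and suppose that the providers pool their sales data. Take $K$ as in Section~\ref{sec:learn}, so that $K=O(\eps^{-2})$ in a price market. There is a procedure that uses at most $(K/\eps)^C\log n$ rounds and $(K/\eps)^C(n+\log(1/\delta))\log n$ samples, and achieves $\Gap\le\eps$ with probability at least $1-\delta$. \hfill$\Box$
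\end{theorem}

The proof, in Appendix~\ref{ap:adaptive}, applies multiplicative weights to user types, following Hardt and Rothblum \cite{hardt}.

\section{Lower Bounds for Price Competition}\label{sec:lower}

In this section we consider price markets with $u_i(a,z)=az$. A \emph{one-round procedure} chooses $m$ price vectors before seeing any data, observes the choice of one fresh user at each, and returns an output. It may randomize, correlate the providers' prices, repeat a price vector, pool all data and use unlimited computation. A user is \emph{quasi-linear} if she has values $v_1,\dots,v_n$ and picks the provider with the largest surplus $v_j-x_j$, provided that surplus is nonnegative. Ties go to the lowest index.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and $n\ge\eps^{-2}$. Suppose that a one-round procedure returns $\sigma$ with $\Gap(\sigma)\le\eps$ with probability at least $2/3$.
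\begin{itemize}
\item[(a)] If it does so for every population, then $m\ge n^{c\,\eps^{-1/2}\log(1/\eps)}$.
\item[(b)] If it does so for every population of quasi-linear users, then $m\ge n^{c\,\eps^{-1/2}}$. \hfill$\Box$
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. The hard instance has a simple reading for EV charging. Local drivers push a hidden half of the stations toward a low price and the other half toward a high price. Other drivers pass several stations on their way to a target station, and stop at the first cheap one. The target's best price depends on the budgets of the drivers who reach it. Those budgets are correlated with the routes in a way that is almost invisible until the stations are priced in the hidden pattern. The experiment may reveal that pattern, but only after all the price vectors have been fixed.

Theorem~\ref{thm:main} with $N=1$ and $\delta=1/3$, together with Theorem~\ref{thm:lower}(a), gives \eqref{eq:headline}.

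\begin{corollary}[Optimal Exponent]\label{cor:tight}
Let $m^*(n,\eps)$ be the smallest $m$ for which a one-round procedure achieves $\Gap\le\eps$ with probability at least $2/3$ for every population. For $\eps\le\eps_0$ and $n\ge\eps^{-2}$,
\[
c\,\frac{\log(1/\eps)}{\sqrt\eps}\ \le\ \frac{\log m^*(n,\eps)}{\log n}\ \le\ C\,\frac{\log(1/\eps)}{\sqrt\eps}.
\]
\hfill$\Box$
\end{corollary}

The analyses in \cite{lin,wood} go through approximation of the costs at every decision vector. The same construction shows that this route cannot give a polynomial bound here.

\begin{proposition}[Uniform Approximation and Joint Pricing]\label{prop:uniform}
For large $n$, a one-round procedure needs $m\ge2^{c\sqrt n}$ to do either of the following with probability at least $2/3$ for every population:
\begin{itemize}
\item[(a)] estimate $U_n$ within $1/30$ at all points of $\{1/2,1\}^n$;
\item[(b)] return prices whose total profit $\sum_iU_i$ is at least its maximum over $\{1/2,1\}^n$ minus $1/30$. \hfill$\Box$
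\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{ap:uniform}. At fixed accuracy, competing providers thus need far less one-round data than a single owner of all the stations.

\section{CONCLUSIONS}

When users choose among providers by ranking their offers, one round of independent experiments gives an approximate mixed equilibrium of the true game. The sample size is polynomial in the number of providers at each fixed accuracy, and no parametric model is needed. For price competition, Corollary~\ref{cor:tight} determines the exponent up to a constant factor.

The results have limits. We give no efficient algorithm for \eqref{eq:erm} or for the learned game. A small gap does not imply proximity to an exact equilibrium. The transfer inequality amplifies errors under the design, so it relies on users following rankings exactly. The optimal exponent for menu markets remains open, as does the logarithmic factor for quasi-linear users.

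\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:erm}}\label{ap:erm}

Let $\hat R_i(\nu)$ be the first term of \eqref{eq:erm}, and let $R_i(\nu)$ be its expectation. We have $z_i-q_i^\nu(x)=\sum_\theta\nu(\theta)(z_i-\chi_i^\theta(x))$. Hence $\hat R_i(\nu)$ is the average, under $\nu\otimes\nu$, of the empirical means of
\[
(z_i-\chi_i^\theta(x))(z_i-\chi_i^{\theta'}(x))\in[-1,1].
\]
By Hoeffding's inequality, each of these $n|\Theta|^2$ empirical means deviates from its expectation by more than $\Delta$ with probability at most $2e^{-m\Delta^2/2}=\delta/(n|\Theta|^2)$. So with probability at least $1-\delta$, we have $|\hat R_i(\nu)-R_i(\nu)|\le\Delta$ for all $i$ and $\nu$.

Since $\E[z_i\mid x]=q_i^\mu(x)$, we have $R_i(\nu)-R_i(\mu)=\|q_i^\nu-q_i^\mu\|_{\rho^n}^2$. Comparing $\hat\mu_i$ with $\mu$ in \eqref{eq:erm} gives
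\[
\|q_i^{\hat\mu_i}-q_i^\mu\|_{\rho^n}^2+2n\Delta B_i(\hat\mu_i)\le2n\Delta B_i(\mu)+2\Delta\le4n\Delta .
\]
The first inequality gives the bound on the reach. Conditioning on $x_i=y$, which has probability at least $\kappa$, gives the other bound. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:path}}\label{ap:path}

We start with a scalar construction. For real $s_-<s_+$, the map
\[
\Phi(s)=\frac{s_+-s}{s-s_-}
\]
sends the open disc with diameter $[s_-,s_+]$ conformally onto the right half-plane. Let $s',s''\in(s_-,s_+)$ satisfy $1/T\le\Phi(s'')/\Phi(s')\le T$, and put
\begin{equation}\label{eq:scalar}
b=\frac1r\cdot\frac{\Phi(s'')-\Phi(s')}{\Phi(s'')+\Phi(s')},\qquad
s(\zeta)=\Phi^{-1}\Big(\Phi(s')\,\frac{1+b\zeta}{1-b\zeta}\Big).
\end{equation}
Then $|b|\le\frac T{T-1}\cdot\frac{T-1}{T+1}<1$. Hence $s$ is holomorphic near the closed unit disc and takes values in the disc with diameter $[s_-,s_+]$. Moreover $s(0)=s'$ and $s(r)=s''$.

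\emph{Price markets.} Take $s_+=-s_-=1-\gamma/4$. For $l\in[K-1]$, let $A_l=\{a\in\cA:a\ge l/(K-1)\}$. Then
\[
\sigma_j(A_l)\in[0,\,1-\gamma/2],\qquad\rho(A_l)\in[1-2\sqrt\gamma,\,1-\sqrt\gamma].
\]
Since $\gamma\le1/20$, it follows that
\[
\Phi(\sigma_j(A_l))\in[\gamma/8,\,1],\qquad\Phi(\rho(A_l))\in[\sqrt\gamma/4,\,2\sqrt\gamma].
\]
The ratio of these two numbers lies in $[1/T,T]$. Let $s_l(\zeta)$ be the path \eqref{eq:scalar} from $\rho(A_l)$ to $\sigma_j(A_l)$. Set $s_0\equiv1$, $s_K\equiv0$ and
\[
p_\zeta\big(l/(K-1)\big)=s_l(\zeta)-s_{l+1}(\zeta),\qquad l=0,\dots,K-1 .
\]
Then (a) holds. The nonempty admissible sets other than $\cA$ are the sets $A_l$, and $|p_\zeta(A_l)|=|s_l(\zeta)|\le1-\gamma/4\le1-2\kappa$.

\emph{Menu markets.} Take $[s_-,s_+]=[\gamma/2,\,1+1/K]$. Then $\Phi(1)\in[1/K,1]$ and $\Phi(\gamma)\in[1,3/\gamma]$, so \eqref{eq:scalar} gives a path $s=s(\zeta)$ from $1$ to $\gamma$. Write $\sigma_j=(1-\gamma)\sigma'+\gamma\Unif$ and set $p_\zeta=(1-s)\sigma'+s\Unif$. Then (a) holds. If $A$ is nonempty and proper, then $f=|A|/K\in[1/K,1-1/K]$ and
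\[
p_\zeta(A)=\sigma'(A)\,\big(1-s(1-f)\big)+(1-\sigma'(A))\,sf .
\]
Here $|sf|\le(1+1/K)(1-1/K)=1-1/K^2$. The point $1-s(1-f)$ lies in a disc whose real diameter is contained in $[0,1-\gamma/(2K)]$. Both points have modulus at most $1-2\kappa$, and so does their convex combination. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{ap:transfer}

For $j\ne i$, let $p_\zeta^j$ be the path of Lemma~\ref{lem:path} ending at $\sigma_j$. Define
\[
g(\zeta)=\sum_{x_{-i}\in\cA^{n-1}}\varphi(x_{-i})^2\prod_{j\ne i}p_\zeta^j(x_j).
\]
This function is holomorphic near the closed unit disc, and $g(r)=\|\varphi\|_{\sigma_{-i}}^2$. We bound it on two discs.

\emph{The unit disc.} Fix a type $\theta$. If it prefers $0$ to $(i,y)$, then $\chi_i^\theta(y,\cdot)=0$. Otherwise $\chi_i^\theta(y,\cdot)$ is the indicator of $\prod_{j\ne i}A_j^\theta$, where
\[
A_j^\theta=\{a\in\cA:\ \theta\text{ prefers }(i,y)\text{ to }(j,a)\}
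\]
is admissible. If $j$ is ahead of $i$, then the best offer of $j$ beats $(i,y)$, so $A_j^\theta\ne\cA$.

For two types $\theta,\theta'$, the product $\chi_i^\theta(y,\cdot)\chi_i^{\theta'}(y,\cdot)$ is therefore either zero or the indicator of a product of admissible sets. At least $\max\{k_i(\theta),k_i(\theta')\}$ of those sets differ from $\cA$. The sum of this indicator against $\prod_jp_\zeta^j$ factorizes. By Lemma~\ref{lem:path}, its modulus is at most
\[
(1-2\kappa)^{\max\{k_i(\theta),k_i(\theta')\}}\le(1-\kappa)^{k_i(\theta)}(1-\kappa)^{k_i(\theta')} .
\]
Now $\varphi^2$ is the integral of $\chi_i^\theta(y,\cdot)\chi_i^{\theta'}(y,\cdot)$ against $(\nu-\mu)\otimes(\nu-\mu)$, and $|\nu-\mu|\le\nu+\mu$. Hence
\[
G(1)\le\big(B_i(\mu)+B_i(\nu)\big)^2 .
\]

\emph{A small disc.} Every singleton is the difference of two nested admissible sets, so $|p_\zeta^j(a)|\le2$ on the unit disc. The Schwarz lemma then gives $|p_\zeta^j(a)-\rho(a)|\le3|\zeta|$. Let $r_0=\kappa/(3n)$, which is less than $r$. For $|\zeta|\le r_0$ we get $|p_\zeta^j(a)|\le(1+1/n)\rho(a)$, and thus
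\[
G(r_0)\le(1+1/n)^{n-1}\|\varphi\|_{\rho^{n-1}}^2\le4\|\varphi\|_{\rho^{n-1}}^2 .
\]
Since $\log(1/r)\ge1/T$, inequality \eqref{eq:circles} applies with the stated $\vartheta$. Taking square roots completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:approx}}\label{ap:approx}

Work on the event of Lemma~\ref{lem:erm}. Put $\eta=4\sqrt{n\Delta/\kappa}$ and $\bar B_i=B_i(\mu)+B_i(\hat\mu_i)$. Then $\sum_i\bar B_i\le2/\kappa+1\le3/\kappa$. By \eqref{eq:w1}, the Cauchy--Schwarz inequality and Theorem~\ref{thm:transfer}, the $i$th term of the sum is at most $\eta^\vartheta\bar B_i^{1-\vartheta}$ for every $\sigma\in\Sigma^n$. H\"older's inequality gives
\[
\sum_i\eta^\vartheta\bar B_i^{1-\vartheta}\le(n\eta)^\vartheta\Big(\sum_i\bar B_i\Big)^{1-\vartheta}\le\frac3\kappa\,(n\eta)^\vartheta .
\]
Finally, by \eqref{eq:m},
\[
(n\eta)^4=\frac{512\,n^6\log(2n|\Theta|^2/\delta)}{\kappa^2m}\le\Big(\frac{3n}\kappa\Big)^{-4T\log(3/(\gamma\kappa))}=\Big(\frac{\gamma\kappa}3\Big)^{4/\vartheta}.
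\]
So the sum is at most $\gamma$. \hfill$\Box$

\subsection{Proofs of Lemma~\ref{lem:eq} and Theorem~\ref{thm:main}}\label{ap:main}

Let $E_i$ be the $i$th term in the hypothesis of Lemma~\ref{lem:eq}, and let $V_i=\max_{y\in\cA}U_i(y,\sigma_{-i})$. Provider $i$ could play $(1-\gamma)\pt_y+\gamma\tau$ for any $y\in\cA$, and $\hat U_i\ge0$. Therefore
\[
U_i(\sigma)\ge\hat U_i(\sigma)-E_i\ge(1-\gamma)(V_i-E_i)-E_i\ge(1-\gamma)V_i-2E_i .
\]
Summing and using $\sum_iU_i(\sigma)\le1$ gives $\sum_iV_i\le(1+8\gamma)/(1-\gamma)\le2$. Hence
\[
\sum_i\big(V_i-U_i(\sigma)\big)\le2\gamma+8\gamma=10\gamma .
\]
This proves the lemma for menu markets.

In a price market, let $y\in[0,1]$ and let $y^-$ be the largest grid point with $y^-\le y$. Lowering a provider's price can only increase its share, so $D_i(y^-,x_{-i})$ stochastically dominates $D_i(y,x_{-i})$. Assumption~\ref{as:profit} then gives
\[
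U_i(y,x_{-i})\le U_i(y^-,x_{-i})+\frac{q_i^\mu(0,x_{-i})}{K-1}.
\]
Since $\sigma_i(0)\ge\gamma/2$, we have $\sum_iq_i^\mu(0,\sigma_{-i})\le(2/\gamma)\sum_iq_i^\mu(\sigma)\le2/\gamma$. Prices off the grid therefore add at most $2/(\gamma(K-1))\le\gamma$ to the gap. Thus $\Gap(\sigma)\le11\gamma\le\eps$, which proves the lemma.

For Theorem~\ref{thm:main}, note that $\log|\Theta|\le(nK+1)^2$ and $1/\kappa=80K^2/\eps$. In a price market, $K=O(\eps^{-2})$ and $T=O(\eps^{-1/2})$. In a menu market, $T=O(K/\eps)$. For large enough $C$, the stated sample sizes therefore imply \eqref{eq:m}. Since $u_i$ is $1$-Lipschitz in $z$, we have $|\hat U_i(x)-U_i(x)|\le W_1(\hat D_i(x),D_i(x))$. Theorem~\ref{thm:approx} now verifies the hypothesis of Lemma~\ref{lem:eq} for all $\sigma\in\Sigma^n$, and in particular for every trembling equilibrium of the learned game. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{ap:adaptive}

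For a type $\theta$, put $U_i^\theta(x)=b_i(x_i)\chi_i^\theta(x)$, and let $U_i^\nu=\E_{\theta\sim\nu}U_i^\theta$. Provider $i$ loses the user whenever a provider ahead of it posts its best offer. So for $\sigma\in\Sigma^n$ and $y\in\cA$,
\begin{equation}\label{eq:decay}
0\le U_i^\theta(y,\sigma_{-i})\le(1-\kappa)^{k_i(\theta)} .
\end{equation}

\emph{Truncation.} Let $Q$ be the smallest positive integer with $(Q+1/\kappa)(1-\kappa)^{Q-1}\le\gamma$. Then $Q=O(\kappa^{-1}\log(1/\kappa))$. Define $\bar\theta$ by moving all offers of the providers with $k_i(\theta)\ge Q$ to the bottom of the ranking, ordered by index and then by action. The set $\bar\Theta$ of truncated types has at most $n^Q(QK+1)!$ elements. Let $\bar\mu$ be the law of $\bar\theta$. We claim that for all $\sigma\in\Sigma^n$,
\begin{equation}\label{eq:trunc}
\sum_i\max_{y\in\cA}\big|U_i^{\bar\mu}(y,\sigma_{-i})-U_i(y,\sigma_{-i})\big|\le\gamma .
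\end{equation}
It suffices to check this for a single type, and we may assume $n>Q$. By \eqref{eq:decay}, the providers that were moved contribute at most $(1-\kappa)^Q/\kappa$ in total. For a provider that was kept, the choices of $\theta$ and $\bar\theta$ agree whenever another kept provider posts its best offer. Each kept provider thus contributes at most $(1-\kappa)^{Q-1}$. This proves \eqref{eq:trunc}.

\emph{Procedure.} Let $R=1+\lceil2\log|\bar\Theta|/(\gamma\kappa)^2\rceil$, and let $\nu_1$ be uniform on $\bar\Theta$. In round $t\le R$, compute a trembling equilibrium $\sigma$ for the payoffs $U_i^{\nu_t}$, and deploy
\[
m'=\big\lceil C(nK+\log(R/\delta))/(\gamma\kappa)^2\big\rceil
\]
independent draws from $\sigma$. A user selects the offer $(i,y)$ with probability $P(i,y)=\sigma_i(y)q_i^\mu(y,\sigma_{-i})$. The empirical distribution $\hat P$ satisfies $\E\|\hat P-P\|_1\le\sqrt{(nK+1)/m'}$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ we have $\|\hat P-P\|_1\le\gamma\kappa$ in every round. On this event, the estimates $\tilde U_i(y)=b_i(y)\hat P(i,y)/\sigma_i(y)$ satisfy
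\begin{equation}\label{eq:est}
\sum_i\max_y\big|\tilde U_i(y)-U_i(y,\sigma_{-i})\big|\le\gamma .
\end{equation}

If $\sum_i\max_y|\tilde U_i(y)-U_i^{\nu_t}(y,\sigma_{-i})|\le3\gamma$, return $\sigma$. By \eqref{eq:est} and Lemma~\ref{lem:eq}, its gap is at most $\eps$. Otherwise, choose actions $y_i$ and signs $s_i$ with $\sum_is_i(\tilde U_i(y_i)-U_i^{\nu_t}(y_i,\sigma_{-i}))>3\gamma$, and update
\[
\psi(\theta)=\sum_is_iU_i^\theta(y_i,\sigma_{-i}),\qquad\nu_{t+1}(\theta)\propto\nu_t(\theta)\,e^{\gamma\kappa^2\psi(\theta)} .
\]

\emph{Termination.} By \eqref{eq:decay}, $|\psi|\le1/\kappa$. By \eqref{eq:trunc} and \eqref{eq:est}, $\E_{\bar\mu}\psi-\E_{\nu_t}\psi\ge\gamma$. Hoeffding's lemma then gives
\[
\mathrm{KL}(\bar\mu\|\nu_t)-\mathrm{KL}(\bar\mu\|\nu_{t+1})=\gamma\kappa^2\,\E_{\bar\mu}\psi-\log\E_{\nu_t}e^{\gamma\kappa^2\psi}\ge\frac{(\gamma\kappa)^2}2 .
\]
Since $\mathrm{KL}(\bar\mu\|\nu_1)\le\log|\bar\Theta|$, the procedure returns within $R$ rounds. The stated bounds on $R$ and $Rm'$ follow from $\log|\bar\Theta|\le Q\log n+(QK+1)^2$. \hfill$\Box$

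\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

Let $M=\lfloor(n-1)/2\rfloor$. Group providers $1,\dots,2M$, the \emph{rivals}, into $M$ pairs, and call provider $n$ the \emph{target}. Any remaining provider is never chosen. Independent fair coins $\xi$ put one member of each pair in a \emph{low} set $\cL$ and the other in a \emph{high} set $\cH$.

For $J>0$ and $t\in[0,1]$, a \emph{$t$-route} is a sequence of $\mathrm{Poisson}(J)$ many independent rivals. Each is uniform on $\cL$ with probability $t$ and uniform on $\cH$ otherwise. A given rival appears on the route with probability at most $J/M$. For a set $\cC$ of rivals, let $f_\cL=|\cC\cap\cL|/M$ and $f_\cH=|\cC\cap\cH|/M$. The route avoids $\cC$ with probability
\[
g_\cC(t)=\exp\big(-J(tf_\cL+(1-t)f_\cH)\big).
\]

\begin{lemma}[Hidden Routes]\label{lem:routes}
Let $d\ge1$ be odd, $0<\alpha\le1/4$, $0<J\le M$, and $\Lambda=e^{3d\sqrt\alpha}$. There are distributions $\nu_+,\nu_-$ on $[0,1]$, depending only on $d$ and $\alpha$, such that $\nu_+(\{0\})\ge1/\Lambda$ and $\nu_-$ is supported on $[\alpha,1]$. Moreover, for every fixed $\cC$, the quantity $S(\cC)=\int g_\cC\,d(\nu_+-\nu_-)$ satisfies
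\[
S(\cC)\ge\max\big\{0,\ \Lambda^{-1}e^{-Jf_\cH}-e^{-J\alpha f_\cL}\big\},\qquad
\E_\xi S(\cC)\le2\Big(\frac{4J}M\Big)^{(d+1)/2}.
\]
\hfill$\Box$
\end{lemma}

\begin{proof}
Let $t_l=\frac{1+\alpha}2-\frac{1-\alpha}2\cos(l\pi/d)$ for $l=0,\dots,d$. Let $\beta_l=\prod_{j\ne l}t_j/(t_j-t_l)$ be the Lagrange weights for evaluation at $0$. They sum to $1$, and $\beta_l$ has sign $(-1)^l$. With $\mathsf T_d$ the Chebyshev polynomial, $\mathsf T_d\big(\frac{1+\alpha-2t}{1-\alpha}\big)$ equals $(-1)^l$ at $t_l$. Hence
\[
\sum_l|\beta_l|=\mathsf T_d\Big(\frac{1+\alpha}{1-\alpha}\Big)\le\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^d\le\Lambda .
\]
Put $b=2/(1+\sum_l|\beta_l|)\in[1/\Lambda,1]$. Let $\nu_\pm$ be the positive and negative parts of $b(\pt_0-\sum_l\beta_l\pt_{t_l})$. Each has mass one, $\nu_+(\{0\})=b$, and $\nu_-$ is supported on $[\alpha,1]$. This gives $S(\cC)\ge\Lambda^{-1}e^{-Jf_\cH}-e^{-J\alpha f_\cL}$.

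Let $Z=J(f_\cL-f_\cH)$. By the interpolation remainder formula, for some $t^*\in[0,1]$,
\[
S(\cC)=b\,\frac{Z^{d+1}}{(d+1)!}\,g_\cC(t^*)\prod_lt_l .
\]
This is nonnegative because $d$ is odd. Since $f_\cL+f_\cH=|\cC|/M$, we have $g_\cC(t^*)\le\exp(-J|\cC|/(2M)+|Z|/2)$. Put $s=\sqrt{M/J}-\frac12\ge\frac12\sqrt{M/J}$. Using $|Z|^{d+1}/(d+1)!\le s^{-(d+1)}e^{s|Z|}$, we obtain
\[
S(\cC)\le s^{-(d+1)}\,e^{-J|\cC|/(2M)}\,e^{\sqrt{M/J}\,|Z|}.
\]
The variable $Z$ is $J/M$ times a sum of at most $|\cC|$ independent fair signs. Hence $\E_\xi e^{\sqrt{M/J}|Z|}\le2e^{J|\cC|/(2M)}$, and the last claim follows.
\end{proof}

\emph{Reduction to testing.} For each $\xi$ we will build two populations, called worlds $+$ and $-$, such that no output is acceptable in both. Suppose that at each fixed price vector, the laws of a user's choice in the two worlds differ in total variation by at most $\bar\eta$ on average over $\xi$. Given $\xi$ and the randomness of the procedure, its two success probabilities sum to at most one plus the total variation between the two laws of the sample. The price vectors are independent of $\xi$. Averaging therefore gives $4/3\le1+m\bar\eta$, that is,
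\begin{equation}\label{eq:test}
m\ge1/(3\bar\eta).
\end{equation}

\emph{Part (a): construction.} Set
\[
\lambda=\tfrac14\log(1/\eps),\qquad\ell=32\eps,\qquad J=\lambda/\ell,\qquad\alpha=6\ell,\qquad w=1/(16\lambda).
\]
Let $d$ be the largest odd integer with $3d\sqrt\alpha\le\lambda$, so that $\Lambda\le e^\lambda$. For small $\eps$ and $n\ge\eps^{-2}$, we have $\lambda\ge1$, $\alpha\le1/4$ and $4J/M\le n^{-1/3}$.

Every user has a list of providers, with a reservation price for each. She buys from the first one whose price is at most its reservation price, and otherwise leaves. This is the rank-buying model of \cite{aggarwal}. It defines a valid type: rank the acceptable offers by list position and then by price, put $0$ next, and rank the remaining offers by index and then by price. The population has three parts.
\begin{itemize}
\item Each rival has \emph{local} users of mass $1/(4M)$, who list only that rival. Their reservation price is $\ell$ for a low rival and $1$ for a high rival.
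\item \emph{Travelers} have mass $w$. A traveler lists a $t$-route, with reservation price $\ell$ at every rival, and then the target, with reservation price $v$ uniform on $\{1/2,1\}$. In world $+$, we draw $t\sim\nu_+$ if $v=1$ and $t\sim\nu_-$ if $v=1/2$. In world $-$, the two laws are exchanged.
\item The remaining users never buy.
\end{itemize}
For a price vector $x$, let $\cC$ be the set of rivals with $x_j\le\ell$, and put $P_\pm=\int g_\cC\,d\nu_\pm$. The law of the route is the same in both worlds, so every rival has the same share in both. The target's share differs by at most $wS(\cC)/2$. Hence we can take $\bar\eta=(4J/M)^{(d+1)/2}\le n^{-(d+1)/6}$.

\emph{Part (a): separation.} Suppose that $\Gap(\sigma)\le\eps$ in both worlds, and draw $x\sim\sigma$. A high rival earns $1/(4M)$ at price $1$. At any price up to $\ell$, it earns at most
\[
\ell\Big(\frac1{4M}+\frac{wJ}M\Big)=\frac{\ell+1/4}{4M}\le\frac1{8M}.
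\]
Summing over the high rivals gives $\E f_\cH\le8\eps=\ell/4$. A low rival earns at least $\ell/(4M)$ at price $\ell$, and nothing above $\ell$. This gives $\E(1-f_\cL)\le4\eps/\ell=1/8$.

By Markov's inequality, with probability at least $1/2$ we have both $f_\cH\le\ell$ and $f_\cL\ge1/2$. On that event, Lemma~\ref{lem:routes} gives $S(\cC)\ge e^{-2\lambda}-e^{-3\lambda}\ge\sqrt\eps/2$. Since $S(\cC)\ge0$ always, the means $\bar P_\pm=\E_\sigma P_\pm$ satisfy $\bar P_+-\bar P_-\ge\sqrt\eps/4$.

At price $y$, the target earns
\begin{equation}\label{eq:target}
\frac{wy}2\big(\bar P_\pm+\bar P_\mp\,\mathbf 1\{y\le1/2\}\big)\qquad\text{in world }\pm .
\end{equation}
For every $y$, these two profits sum to at most $\frac w2(\bar P_++\bar P_-)$. Price $1$ earns $\frac w2\bar P_+$ in world $+$, and price $1/2$ earns $\frac w4(\bar P_++\bar P_-)$ in world $-$. The target's deviation gains in the two worlds therefore sum to at least
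\[
\frac w4(\bar P_+-\bar P_-)\ge\frac{\sqrt\eps}{256\lambda}>2\eps
\]
for small $\eps$. This is a contradiction, so \eqref{eq:test} applies and gives $m\ge n^{(d+1)/6}/3$. Since $d=\Theta(\eps^{-1/2}\log(1/\eps))$, part (a) follows.

\emph{Part (b): construction.} Set $J=10^{-6}/\eps$, $\alpha=5/J$ and $w=1/(64J)$. Let $d$ be the largest odd integer with $3d\sqrt\alpha\le1$, so that $\Lambda\le e$. For small $\eps$ and $n\ge\eps^{-2}$, again $\alpha\le1/4$ and $4J/M\le n^{-1/3}$.

The population has the same three parts, but users are now quasi-linear. A local user has value $1/4$ for her rival if it is low, and $1$ if it is high. A traveler has value $1/2$ for each rival on her route, and value $v$ uniform on $\{1/64,1/8\}$ for the target. In world $+$, we draw $t\sim\nu_+$ if $v=1/8$ and $t\sim\nu_-$ otherwise. In world $-$, the two laws are exchanged. All other values are $-1$.

Fix $x$, sort the rivals by price and then by index, and let $\cC_l$ be the set of the first $l$. Given $v$, the rivals that would beat both the target and the outside option if they were on the route form a prefix $\cC_{l(v)}$. A traveler picks the $l$th rival, for $l\le l(v)$, with probability $g_{\cC_{l-1}}(t)-g_{\cC_l}(t)$. She picks the better of the target and the outside option with probability $g_{\cC_{l(v)}}(t)$. The total variation between the worlds is thus at most $\sum_{l=1}^{2M}S(\cC_l)$, and we can take $\bar\eta=2n^{1-(d+1)/6}$.

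\emph{Part (b): separation.} Suppose that $\Gap(\sigma)\le\eps$ in both worlds. Now let $f_\cL$ be the fraction of low rivals priced at most $1/4$, and $f_\cH$ the fraction of high rivals priced at most $1/2$. A rival earns at most $wJ/M=1/(64M)$ from travelers. A low rival therefore loses at least $3/(64M)$ by pricing above $1/4$, and a high rival loses at least $7/(64M)$ by pricing at most $1/2$. Hence
\[
\E f_\cH+\E(1-f_\cL)\le22\eps .
\]

A traveler with $t\sim\nu_+$ who faces a target price $y\le v$ buys from the target with probability at least $e^{-1}\E e^{-Jf_\cH}\ge e^{-1}(1-22J\eps)\ge1/3$. A low rival priced at most $1/4$ always beats the target when it is on the route. So a traveler with $t\sim\nu_-$ buys from the target with probability at most $\E e^{-5f_\cL}$. By convexity, this is at most $e^{-5}+22\eps\le1/48$.

In world $+$, price $1/8$ thus earns the target at least $w/48$, while any price up to $1/64$ earns at most $w/64$. In world $-$, price $1/64$ earns at least $w/384$, while any higher price earns at most $w/768$. The target's two deviation gains sum to at least $w/768>2\eps$, a contradiction. Since $d=\Theta(\eps^{-1/2})$, part (b) follows from \eqref{eq:test}. \hfill$\Box$

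\subsection{Proof of Proposition~\ref{prop:uniform}}\label{ap:uniform}

Use only the travelers from part (a) of Appendix~\ref{ap:lower}, with $w=1$ and $\ell=1/2$. Let $d$ be the largest odd integer with $432d^2\le M$, and set $\alpha=1/(9d^2)$ and $J=27d^2$. Then $\Lambda=e$, $J\alpha=3$ and $\bar\eta\le2^{-(d+1)}$.

Let $x^\circ$ put the low rivals at price $1/2$ and every other provider at price $1$. At $x^\circ$, Lemma~\ref{lem:routes} gives $S\ge e^{-1}-e^{-3}>0.3$. By \eqref{eq:target}, $U_n(x^\circ)$ differs between the worlds by $S/2>2/30$. So no estimate satisfies (a) in both worlds.

At any price vector, the rivals together earn at most $\frac12\big(1-\frac12(P_++P_-)\big)$ in each world. The target's profits in the two worlds sum to at most $\frac12(P_++P_-)$. Hence the total profits in the two worlds sum to at most $1$. However, $x^\circ$ earns $\frac12+S/4$ in world $+$, and the constant price $1/2$ earns $\frac12$ in world $-$. Since $S/4>2/30$, no price vector satisfies (b) in both worlds.

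In both cases \eqref{eq:test} gives $m\ge2^{d+1}/3$, with $d=\Theta(\sqrt n)$. \hfill$\Box$

\end{document}
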